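# Equilibrium Uniqueness and Convergence in Weakly Interfering MIMO Systems: A One-Inequality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the game in which interfering MIMO links choose their transmit covariance matrices to maximize their own rates. Arslan, Demirkol, and Song proved that this game always has a Nash equilibrium. For direct channels of full column rank and sufficiently weak interference, they also proved that the equilibrium is unique, and that best-response process and gradient-play with suitable inertia and step sizes converge to it. We give a short proof of all these results. Existence follows from Brouwer's theorem applied to the projected gradient map. Uniqueness and both convergence results follow from one inequality for the same map, obtained by subtracting two matrix inverses and completing a square. The proof gives explicit bounds on the interference and on the step sizes, and it allows the links to use constant inertia or none.

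**Index Terms**—MIMO systems, cochannel interference, Nash equilibrium, iterative water-filling, gradient-play, contraction.

## I. INTRODUCTION

When several multiple-input multiple-output (MIMO) links share a band, the rate of each link depends on the transmit covariances of all of them. A link that treats interference as noise can maximize its rate by water-filling [1], but in doing so it changes the problem faced by its neighbors [2]. The basic questions are whether the resulting game has a Nash equilibrium, whether there is only one, and whether local adjustments find it.

Arslan, Demirkol, and Song answered these questions in [3]. Their main theorem, Proposition 3.1, gives existence for all channels, and uniqueness for direct channels of full column rank under sufficiently weak interference. Their Propositions 4.1 and 4.2 add the convergence of two decentralized algorithms. For uniqueness, they form the Jacobian of the vectorized gradients, show that it is negative definite in the absence of interference, perturb, and apply Rosen's theorem [4]. For convergence, they also use sensitivity theory for optimization problems [5], a stability theorem for projected dynamics [6], and the ODE method of stochastic approximation [7].

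The closest later work is by Scutari, Palomar, and Barbarossa, who write water-filling as a projection. For square nonsingular direct channels, the projected matrix is affine in the interfering covariances, and a short contraction proof results [8]. This structure is lost for tall channels, which the theorem of [3] includes and which its stream control method produces even from square ones. Tall channels are treated in [9] through a mean-value theorem for complex matrix functions, and the same division of cases appears in [10]. These contraction arguments concern best responses and do not treat gradient-play. Another approach, which allows general convex constraints, develops variational inequalities and Jacobian conditions in the complex domain [11].

In this paper, we prove Propositions 3.1, 4.1, and 4.2 of [3] by estimating the projected gradient step instead of the water-filling map. Equilibria and best responses are fixed points of this step, and gradient-play iterates it. One estimate, Lemma 3.1, therefore serves for uniqueness and for both algorithms. Its proof treats square and tall channels alike, and uses no second derivative, mean-value theorem, water-filling formula, or differential equation. Our gain is in the proof: for uniqueness and best responses, [9] tolerates more interference than our explicit bound and also covers rank-deficient channels.

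Several ingredients are borrowed. The fixed-point form of the optimality condition and its use with Brouwer's theorem are standard [12], as is convergence analysis in a block-maximum norm [13]. Absorbing the quadratic term of a short gradient step is the usual argument for smooth convex minimization [14]. Weighting a difference of covariances by two different inverse square roots appears in the proof of a trace inequality by Belmega, Lasaulce, and Debbah [15].

Section II fixes the model and notation. Section III gives the basic inequality and the equilibrium result, Section IV treats the two algorithms, and Section V concludes. The proofs are in the appendices. The stream negotiation result of [3, Sec. VI] is independent of these results and is not revisited.

## II. SYSTEM MODEL

There are $L$ links, each with $N_t$ transmit and $N_r$ receive antennas. The complex $N_r\times N_t$ matrix $H_{k,l}$ is the channel from transmitter $l$ to receiver $k$. The signal-to-noise ratios are $\rho_k\ge0$, and the interference-to-noise ratios are $\eta_{k,l}\ge0$ for $l\ne k$. Link $k$ selects its covariance $Q_k$ from the compact convex set

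$$\Phi:=\{X\in\mathbb C^{N_t\times N_t}: X=X^\dagger\succeq0,\ \operatorname{trace}X=1\}.$$

Write $Q=(Q_1,\dots,Q_L)$ and $A_k:=\sqrt{\rho_k}\,H_{k,k}$. The covariances of interference plus noise and of the whole received signal are

$$R_k(Q):=I+\sum_{l\ne k}\eta_{k,l}H_{k,l}Q_lH_{k,l}^\dagger,\qquad S_k(Q):=R_k(Q)+A_kQ_kA_k^\dagger .$$

The utility of link $k$ is its mutual information,

$$U_k(Q):=\log_2\det S_k(Q)-\log_2\det R_k(Q).$$

We regard complex matrices as a real Euclidean space with $\langle X,Y\rangle:=\operatorname{Re}\operatorname{trace}(X^\dagger Y)$ and Frobenius norm $|X|$. The spectral norm is $\|X\|$, so that $|XYZ|\le\|X\|\,|Y|\,\|Z\|$. For profiles, let $d(Q,Q'):=\max_l|Q_l-Q'_l|$.

Let $s_k$ and $b_k$ be the smallest and largest eigenvalues of $A_k^\dagger A_k$. Thus $s_k>0$ exactly when $\operatorname{rank}(\rho_kH_{k,k})=N_t$. Put

$$\epsilon_k:=\sum_{l\ne k}\eta_{k,l}\|H_{k,l}\|^2,\qquad a_k:=\frac{s_k}{1+\epsilon_k+s_k}\le b_k .$$

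The triangle inequality gives

$$|R_k(Q)-R_k(Q')|\le\epsilon_k\,d(Q,Q').\tag{1}$$

## III. THE MULTI-LINK GAME AND ITS EQUILIBRIUM

Let $Q_{-k}$ denote the choices of the links other than $k$, and let $BR_k(Q_{-k})$ be the nonempty set of maximizers of $U_k(\cdot,Q_{-k})$ on $\Phi$. A profile $Q$ is an *equilibrium* if $Q_k\in BR_k(Q_{-k})$ for every $k$.

The function $\ln\det$ is concave on positive definite matrices, and its gradient at $S$ is $S^{-1}$. Hence $U_k$ is concave in $Q_k$, and its gradient in $Q_k$, up to the factor $1/\ln2$, is

$$G_k(Q):=A_k^\dagger S_k(Q)^{-1}A_k .$$

Let $\Pi$ be the nearest-point projection onto $\Phi$. Like every projection onto a closed convex set, it does not increase distances, and $X=\Pi[Z]$ if and only if $X\in\Phi$ and $\langle Z-X,Y-X\rangle\le0$ for all $Y\in\Phi$. Define the projected gradient step

$$T_k^\gamma(Q):=\Pi[\,Q_k+\gamma G_k(Q)\,].$$

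For any $\gamma>0$, the first-order condition for maximizing a concave function reads

$$Q_k\in BR_k(Q_{-k})\iff\langle G_k(Q),Y-Q_k\rangle\le0\ \ \forall Y\in\Phi\iff T_k^\gamma(Q)=Q_k.\tag{2}$$

The following inequality holds for arbitrary channels and interference levels.

**Lemma 3.1:** If $\gamma\ge0$ and $\gamma b_k^2\le1$, then for all $Q,Q'\in\Phi^L$,

$$|T_k^\gamma(Q)-T_k^\gamma(Q')|^2\le(1-\gamma a_k^2)\,|Q_k-Q'_k|^2+\gamma\,|R_k(Q)-R_k(Q')|^2.\tag{3}$$

*Proof:* See Appendix I.

The first term on the right is the contraction due to the link's own utility, and the second is the disturbance from the other links. The first prevails under the condition

$$\epsilon_k<a_k\quad\text{for all }k.\tag{4}$$

When (4) holds, we write $\kappa:=\max_k\epsilon_k/a_k<1$.

**Proposition 3.1:** The game has an equilibrium for all channels and interference levels. The equilibrium is unique if (4) holds. In particular, (4) holds whenever $\operatorname{rank}(\rho_kH_{k,k})=N_t$ for all $k$ and

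$$\max_{k\neq l}\eta_{k,l}<\bar\eta:=\min_k\frac{s_k}{(2+s_k)\sum_{l\ne k}\|H_{k,l}\|^2},\tag{5}$$

where a fraction with zero denominator is read as $+\infty$.

*Proof:* See Appendix II.

Under the rank assumption, $\bar\eta>0$, so this contains Proposition 3.1 of [3]. Condition (4) can be written as $\epsilon_k(1+\epsilon_k+s_k)<s_k$. For comparison, the condition of [9] already holds if $\epsilon_k(1+\epsilon_k)<s_k$ for all $k$. The difference is substantial at high signal-to-noise ratios. At low ones, the next example shows that little is lost.

**Example 3.1:** Take $L=N_t=N_r=2$, all $H_{k,l}=I$, $\rho_1=\rho_2=\rho>0$, and $\eta_{1,2}=\eta_{2,1}=\eta$. Condition (4) holds for $\eta\le\rho/(1+2\rho)$. At $\eta=\rho$, let $Q_1=\operatorname{diag}(u,1-u)$ and $Q_2=I-Q_1$ with $0\le u\le1$. Both gradients are then multiples of $I$, so (2) shows that all these profiles are equilibria. The ratio of the two values of $\eta$ tends to one as $\rho\to0$.

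## IV. DECENTRALIZED LINK ADJUSTMENT

Both algorithms of [3] start from an arbitrary $Q(0)\in\Phi^L$ and have the form

$$Q_k(t+1)=(1-\alpha_k(t))\,Q_k(t)+\alpha_k(t)\,X_k(t),\qquad 0\le\alpha_k(t)\le1,\tag{6}$$

where $1-\alpha_k(t)$ is the inertia of link $k$. They differ in the target $X_k(t)$.

### A. Best-response Process

Here the target is a best response, $X_k(t)\in BR_k(Q_{-k}(t))$.

**Proposition 4.1:** Suppose that (4) holds and $\sum_t\alpha_k(t)=\infty$ for every $k$. Then best-response process converges to the unique equilibrium.

*Proof:* See Appendix III.

This contains Proposition 4.1 of [3], which assumes in addition that $\alpha_k(t)\to0$. The weights of different links need not be comparable, and a link may skip updates.

### B. Gradient-play

Here the target is $X_k(t)=T_k^{\gamma_k(t)}(Q(t))$, with step sizes $\gamma_k(t)\ge0$.

**Proposition 4.2:** Suppose that (4) holds and that, for every $k$, we have $\gamma_k(t)\le b_k^{-2}$ for all large $t$ and $\sum_t\alpha_k(t)\gamma_k(t)=\infty$. Then gradient-play converges to the unique equilibrium.

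*Proof:* See Appendix III.

The step-size hypotheses hold if $\sum_t\alpha_k(t)=\infty$ and $\gamma_k(t)\to\bar\gamma$ for every $k$, with $0<\bar\gamma<\min_kb_k^{-2}$. Hence this contains Proposition 4.2 of [3], again without the assumption $\alpha_k(t)\to0$.

## V. CONCLUSIONS

For direct channels of full column rank and weak interference, uniqueness of the equilibrium and convergence of both algorithms all follow from inequality (3). The proofs use only that each strategy set is nonempty, compact, and convex, and consists of matrices with $0\preceq Q_k\preceq I$. They do not use equal numbers of antennas. They therefore apply unchanged under per-antenna power limits that leave the strategy sets nonempty. They also apply to the stream-controlled games of [3], in which $H_{k,l}$ is replaced by $H_{k,l}W_l$ for fixed selection matrices $W_l$, with (4) evaluated for the new channels.

## APPENDIX I
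## PROOF OF LEMMA 3.1

Drop the index $k$ from $A,R,S,G,a,b,s,\epsilon$, and let primes mark quantities evaluated at $Q'$. Set

$$\Delta:=Q_k-Q_k',\qquad C:=S^{-1/2}A,\qquad C':=S'^{-1/2}A,$$

$$D:=C\Delta C'^\dagger,\qquad E:=S^{-1/2}(R-R')S'^{-1/2}.$$

Since $S'^{-1}-S^{-1}=S^{-1}(S-S')S'^{-1}$ and $S-S'=A\Delta A^\dagger+(R-R')$, we have

$$G'-G=C^\dagger(D+E)\,C'.$$

From $S,S'\succeq I$ we get $\|C\|\,\|C'\|\le b$. Also, $\langle\Delta,C^\dagger YC'\rangle=\langle D,Y\rangle$ for every $Y$. Using first that $\Pi$ does not increase distances, and then that $\gamma^2b^2\le\gamma$, we obtain

$$\begin{aligned}
|T_k^\gamma(Q)-T_k^\gamma(Q')|^2&\le|\Delta-\gamma\,C^\dagger(D+E)C'|^2\\
&\le|\Delta|^2-2\gamma\langle D,D+E\rangle+\gamma|D+E|^2\\
&=|\Delta|^2-\gamma|D|^2+\gamma|E|^2 .
\end{aligned}$$

It remains to bound $|E|$ and $|D|$. We have $|E|\le|R-R'|$ because $S,S'\succeq I$. Since every $Q_l\preceq I$, we also have $S\preceq(1+\epsilon)I+AA^\dagger$. Inversion reverses this order, so

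$$C^\dagger C\succeq A^\dagger\big((1+\epsilon)I+AA^\dagger\big)^{-1}A=A^\dagger A\big((1+\epsilon)I+A^\dagger A\big)^{-1}\succeq aI .$$

The same holds for $C'$. Hence $|D|\ge\sqrt a\,|\Delta C'^\dagger|\ge a|\Delta|$, and (3) follows. ∎

## APPENDIX II
## PROOF OF PROPOSITION 3.1

Brouwer's theorem states that a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point. Apply it to $(T_1^1,\dots,T_L^1)$ on $\Phi^L$. By (2), the fixed point is an equilibrium.

Next, suppose that $Q_k\in BR_k(Q_{-k})$ and $Q'_k\in BR_k(Q'_{-k})$. Take $\gamma>0$ with $\gamma b_k^2\le1$. By (2), the left side of (3) equals $|Q_k-Q'_k|^2$. Cancelling this term and dividing by $\gamma$ gives

$$a_k\,|Q_k-Q'_k|\le|R_k(Q)-R_k(Q')|.\tag{7}$$

If $Q$ and $Q'$ are equilibria and (4) holds, then (7) and (1) give $d(Q,Q')\le\kappa\,d(Q,Q')$. Thus $Q=Q'$.

Finally, the rank assumption and (5) give $s_k>0$ and $\epsilon_k\le s_k/(2+s_k)<1$. Therefore $a_k>s_k/(2+s_k)\ge\epsilon_k$, which is (4). ∎

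## APPENDIX III
## PROOF OF PROPOSITIONS 4.1 AND 4.2

Let $Q^*$ be the equilibrium, and put $e_k(t):=|Q_k(t)-Q_k^*|^2$ and $m(t):=\max_ke_k(t)$. By (1),

$$|R_k(Q(t))-R_k(Q^*)|^2\le a_k^2\kappa^2m(t).$$

Consequently, for all large $t$, the target of either algorithm satisfies

$$|X_k(t)-Q_k^*|^2\le(1-\theta_k(t))\,e_k(t)+\theta_k(t)\,\kappa^2m(t),$$

with $\theta_k(t)\in[0,1]$ as follows.

- For best-response process, take $\theta_k(t)=1$. Apply (7) to the profiles $(X_k(t),Q_{-k}(t))$ and $Q^*$, noting that $R_k$ does not depend on the choice of link $k$.
- For gradient-play, take $\theta_k(t)=\gamma_k(t)a_k^2$. Apply (3) to $Q(t)$ and $Q^*$, noting that $T_k^\gamma(Q^*)=Q_k^*$ for all $\gamma\geq0$.

Let $\beta_k(t):=\alpha_k(t)\theta_k(t)$. In both cases, $\sum_t\beta_k(t)=\infty$. By (6) and the convexity of $|\cdot|^2$, for all large $t$,

$$e_k(t+1)\le(1-\beta_k(t))\,e_k(t)+\beta_k(t)\,\kappa^2m(t).\tag{8}$$

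Let $M:=\limsup_tm(t)$, which is finite because $\Phi$ is bounded, and fix $M'>M$. Choose $t_0$ such that, for $t\ge t_0$, we have $m(t)\le M'$, all $\beta_k(t)\le1$, and (8) holds. Induction on $t$ gives

$$e_k(t)-\kappa^2M'\le\big(e_k(t_0)-\kappa^2M'\big)\prod_{u=t_0}^{t-1}(1-\beta_k(u)).$$

The product tends to zero because $\sum_t\beta_k(t)=\infty$. This holds for each of the finitely many links, so $M\le\kappa^2M'$. Letting $M'\downarrow M$ gives $M\le\kappa^2M$. Hence $M=0$, that is, $Q(t)\to Q^*$. ∎
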